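# The Complexity of Bellman Local Optimality in Risk-Sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-run CVaR, variance and many other risk criteria are minima of expected pseudo costs. For Markov decision processes (MDPs) with such criteria, a Bellman local optimality equation and a policy iteration algorithm take the place of dynamic programming. We study the complexity of both. For the algorithm, we prove a dichotomy that covers every criterion of this form that is unbounded above. On MDPs with constant mixing time, the number of iterations is linear if the criterion is an increasing function of an expected utility. For every other criterion, it is exponential in the worst case. For CVaR, deciding whether the algorithm reaches the global optimum is PSPACE-complete, even with two actions and three cost values. We also bound the number of CVaR iterations in terms of the smallest steady-state probability. We then consider arbitrary algorithms for the equation. With one convex pseudo parameter, bisection solves it exactly with logarithmically many standard MDPs. With two pseudo parameters, it can be PLS-complete, and this already happens for the sum of two CVaRs of a continuous cost.

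## 1 Introduction

Policy iteration is one of the main methods for solving a Markov decision process (MDP), and its speed is well understood for expected costs. Ye (2011) proved that it is strongly polynomial for a fixed discount factor. Hansen et al. (2013) and Scherrer (2016) sharpened the bound. Similar results hold for average costs when the chain regenerates quickly (Akian and Gaubert, 2013; Feinberg and Huang, 2013). Exponential examples exist, but their effective horizon must grow with the model (Fearnley, 2010; Hollanders et al., 2012).

Risk criteria lie outside this theory. Xia and Glynn (2022) studied the conditional value at risk (CVaR) of the steady-state cost. Using the formula of Rockafellar and Uryasev (2002), they wrote it as the minimum over a parameter $y$ of an average pseudo cost. They derived a Bellman local optimality equation and an algorithm that updates $y$ before each policy improvement. The algorithm usually stopped within three iterations in their experiments, and they suggested that it is much cheaper than solving a standard MDP for every $y$.

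The same scheme is used for variance criteria (Xia, 2016, 2020), and the equation is the target of reinforcement learning for CVaR with continuous costs (Wang et al., 2026). Global algorithms were developed by Xia et al. (2023) and Xia and Ma (2023). For the local algorithm, finite convergence is proved by counting policies. To our knowledge, it has remained open whether fast mixing makes this algorithm efficient, and whether the equation can be solved efficiently by any method.

In this paper, we address both questions and make three contributions. First, we show that the efficiency of policy iteration characterizes expected utility. On fast-mixing MDPs with $S$ states and $A$ actions, the algorithm needs $O(SA)$ iterations for expected-utility criteria. It needs $2^{\Omega(S)}$ iterations in the worst case for all other criteria that are unbounded above (Theorem 1). No smoothness is assumed.

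Second, we show that the algorithm can simulate any polynomial-space computation (Theorem 2). For CVaR this happens on instances whose global optimum is found by three runs of classical policy iteration, each with $O(S)$ iterations. Theorem 3 shows that such behavior requires states with very small steady-state probability.

Third, we study the equation itself. One convex pseudo parameter admits an exact bisection algorithm (Theorem 4). Curvature in two directions makes the equation hard for PLS, the class of polynomial local search problems of Johnson et al. (1988) (Theorem 5).

Our constructions use several earlier ideas. Fearnley and Savani (2015, 2018) proved PSPACE-completeness for improvement algorithms by coupling a clock with a circuit. Their clocks come from exponential examples for the classical algorithms, which are unavailable under fast mixing. Ours is driven by the changes of $y$. The proof of Theorem 5 uses a planar form of local search, as in Fearnley et al. (2023) and Hollender and Zampetakis (2023), and splits a grid into residue classes, as in Fearnley et al. (2024). Hrubeš and Yehudayoff (2021) showed that repeated sums and convex hulls can create polygons with exponentially many vertices, and we use a doubling step of that kind.

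Section 2 formulates the problem. Section 3 analyzes policy iteration, and Section 4 extends the analysis to other algorithms. Section 5 gives examples and Section 6 concludes. Two technical proofs are in the Appendix.

## 2 Problem Formulation

Consider a finite MDP with $S$ states, $A$ actions, transition probabilities $p(s'|s,a)$ and costs $c(s,a)$. Every stationary policy $d$ is assumed to induce an ergodic chain with steady distribution $\pi^d$. Policies below are deterministic.

Let $c_1,\dots,c_K$ be the cost values, $\Delta$ the simplex of distributions on them, and $\mu^d\in\Delta$ the steady-state cost distribution. A *criterion* is given by an arbitrary set $\mathbb Y$ and a pseudo cost $f:\mathbb Y\times\mathbb R\to\mathbb R$ through

$$\rho(C)=\min_{y\in\mathbb Y}\mathbb E f(y,C).$$

We assume that the minimum is attained whenever $C$ has finite support. CVaR at level $\alpha$ has $f(y,c)=y+[c-y]^+/(1-\alpha)$, and variance has $f(y,c)=(c-y)^2$.

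Write $\varphi(y)=(f(y,c_k))_{k\le K}$. On $\Delta$, the criterion is the continuous concave function

$$F(\mu)=\min_y\langle\mu,\varphi(y)\rangle .$$

Derivatives of $F$ are taken along vectors whose coordinates sum to zero. If $y$ is a minimizer at $\mu$, then $\varphi(y)$ is a supergradient of $F$ at $\mu$.

Put $\tilde\rho^d(y)=\langle\mu^d,\varphi(y)\rangle$ and $\rho^d=F(\mu^d)$. Let $g^d(y,\cdot)$ be the performance potential of $d$ for the cost $f(y,c(s,a))$. A policy $d$ solves the *Bellman local optimality equation* if, for some minimizer $y$ of $\tilde\rho^d$,

$$d(s)\in\operatorname*{argmin}_a\Big\{f(y,c(s,a))+\sum_{s'}p(s'|s,a)g^d(y,s')\Big\}\quad\text{for all }s. \tag{1}$$

By ergodicity, (1) holds exactly when $d$ minimizes $\tilde\rho^{d'}(y)$ over $d'$. The algorithm of Xia and Glynn (2022) takes the following form.

> **Algorithm 1.** Start from a given policy $d$.
> 1. Choose a minimizer $y$ of $\tilde\rho^d$ and compute $g^d(y,\cdot)$. For CVaR, $y$ is the VaR of $d$.
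> 2. At every state, choose an action attaining the minimum in (1), keeping the current action if possible.
> 3. Stop if the policy is unchanged. Otherwise return to step 1.

Each change from $d$ to $d'$ gives $\rho^{d'}\le\tilde\rho^{d'}(y)<\tilde\rho^d(y)=\rho^d$, so the algorithm terminates.

We call an MDP *fast mixing* if its costs depend only on the state, all transition probabilities are positive, and $\sum_{s'}\min_{s,a}p(s'|s,a)\ge1/2$. Such a chain regenerates with probability at least $1/2$ at every step.

**Definition 1.** The criterion is an *expected-utility criterion* if on every finite cost set $F(\mu)=\psi(\langle\mu,u\rangle)$ for some vector $u$ and some strictly increasing $\psi$.

**Definition 2.** The criterion is *$r$-curved* if there are a finite set of rational costs and an interior point of $\Delta$ with the following properties. Near this point, $F$ is $C^3$ and can be evaluated to $b$ bits at rational points in time polynomial in $b$ and the input length. At this point, $DF\ne0$ and $D^2F$ is negative definite on an $r$-dimensional subspace of $\ker DF$.

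In complexity statements, the criterion is fixed and the MDP has rational data written in binary.

## 3 Main Results

We first show how to place an auxiliary control problem inside a fast-mixing MDP. Fix $\sigma\in(0,1/24]$. A *network* consists of:

- finitely many nodes, each with actions $0$ and $1$;
- feature vectors $h(s,a)$ of a fixed dimension;
- numbers $q(s'|s,a)\ge0$ with row sums at most $\sigma$;
- weights $\nu(s)>0$ with total at most $10$.

For a policy $d$, define vectors $Q^d$, $V^d$ and $x^d$ by

$$Q^d(s,a)=h(s,a)+\sum_{s'}q(s'|s,a)V^d(s'),\qquad V^d(s)=Q^d(s,d(s)),\qquad x^d=\sum_s\nu(s)V^d(s).$$

A *$\theta$-step* chooses at every node an action minimizing $\langle\theta,Q^d(s,a)\rangle$, keeping the current action in a tie.

A *chart* is an affine map $\Gamma(x)=\mu^0+\sum_lx_lz_l$, where $\mu^0\in\Delta$ and each $z_l$ has coordinate sum zero. It is *admissible* for the network if $\min_k\mu^0_k\ge24\sigma$ and $\|\sum_lh_l(s,a)z_l\|_\infty\le\sigma^2$ for all $s,a$.

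**Lemma 1.** *A network and an admissible chart determine a fast-mixing MDP with two actions and $K$ additional states, in which $\mu^d=\Gamma(x^d)$. An iteration of Algorithm 1 with parameter $y$ is the $\theta$-step with $\theta_l=\langle\varphi(y),z_l\rangle$. This $\theta$ is a supergradient of $F\circ\Gamma$ at $x^d$.*

*Proof.* Give every node cost $c_1$. Add states $1,\dots,K$ with costs $c_1,\dots,c_K$, and set $h=q=Q^d=V^d=0$ at these states. Let $\zeta(s,a)=\sigma^{-1}\sum_lh_l(s,a)z_l$.

From any pair $(s,a)$, move to node $s'$ with probability $\sigma\nu(s')+q(s'|s,a)$. Let $\bar q\le11\sigma$ be the sum of these probabilities. Move to the additional state $k$ with probability

$$\mu^0_k+\zeta_k(s,a)-\bar q\,\mathbf 1\{k=1\}\ \ge\ \mu^0_k-12\sigma\ \ge\ \mu^0_k/2 .$$

This MDP is fast mixing, and its next cost has distribution $\mu^0+\zeta(s,a)$. On the nodes, the balance equations give $\pi^d=\sigma\nu(I-q^d)^{-1}$. Therefore $\mu^d=\mu^0+\sum_s\pi^d(s)\zeta(s,d(s))=\Gamma(x^d)$.

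Set $g(s)=f(y,c(s))+\sigma^{-1}\langle\theta,V^d(s)\rangle$. Then

$$\sum_{s'}p(s'|s,a)g(s')=\langle\mu^0,\varphi(y)\rangle+\langle\theta,x^d\rangle+\sigma^{-1}\langle\theta,Q^d(s,a)\rangle .$$

The first two terms sum to $\tilde\rho^d(y)$. Hence $g$ solves the Poisson equation of $d$, and minimizing in (1) is the $\theta$-step. The last claim holds because $\varphi(y)$ is a supergradient of $F$ at $\mu^d$. ∎

Next we construct a network with two features. It performs a computation as long as $\theta$ alternates between the unit vectors $e_1$ and $e_2$. The computation in turn moves $x^d$ so that the alternation continues.

Throughout the construction, $\{i,j\}=\{1,2\}$. Action $0$, called *off*, has $h=q=0$. There are two kinds of nodes, which differ in action $1$, called *on*. The number $\lambda>0$ is chosen below.

- A *gate of type $i$* has $(h_i,h_j)=(-\lambda,1)$. It has $q=2\lambda$ to each of its inputs, which are gates of type $j$.
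- A *cell of type $i$ and size $m\ge3$* has $(h_i,h_j)=(-\lambda,-\lambda m)$. It has one *control gate* of each type, with $q=2\lambda$ to that of type $j$ and $q=2\lambda m$ to that of type $i$.

Suppose all gates of type $i$ are off. A gate of type $j$ that is on then has $(V_i,V_j)=(1,-\lambda)$. Consequently, $Q_i(s,1)$ equals:

- $\lambda(2k-1)$ at a gate of type $i$ with $k$ inputs on;
- $1$ at a gate of type $j$;
- $\pm\lambda$ or $\pm\lambda m$ at a cell, with the plus sign exactly when its control gate of type $j$ is on.

The $e_i$-step therefore obeys the following rule.

> **(R)** Each gate of type $i$ takes the NOR of its inputs. Each gate of type $j$ goes off. A cell is on afterwards exactly when its control gate of type $j$ was off.

*The cells.* Let $i(t)=1$ for even $t$ and $i(t)=2$ for odd $t$. For $0\le b\le3$, $0\le k<n$ and $e\in\{0,1\}$, create an *ordinary cell* $(b,k,e)$ of type $i(b)$, size $3+4ne2^k$ and weight $1/n$. If $t<2^n$ has binary digits $t_k$, put

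$$\mathcal C_t=\{(t\bmod4,\,k,\,t_k):0\le k<n\}.$$

These $n$ cells have average size $3+4t$.

Now fix a deterministic polynomial-space machine that always halts, together with an input. Its halting configurations are absorbing. Let $T=2^{n-1}$. Redefine $\mathcal C_{T+1}=\emptyset$, and redefine $\mathcal C_T=\emptyset$ if the machine accepts. Add one *extra cell* of type $2$ and weight $1$, which belongs to no $\mathcal C_t$.

*The gates.* For even $t$, let $I_t$ consist of the digits of $t$, the machine configuration after $\lfloor t/L\rfloor$ steps, and the complements of all these bits. We use a NOR circuit with layers $0,\dots,L$, where $L$ is even, with two properties.

1. It maps $I_t$ in layer $0$ to $I_{t+L}$ in layer $L$.
2. Each layer $\ell\in\{L-2,L-1\}$ contains a control gate for every cell. On input $I_t$, this gate is $0$ exactly when the cell belongs to $\mathcal C_{t+\ell}\cup\mathcal C_{t+\ell-1}$.

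To see that such a circuit exists, allow unbounded fan-in. Adding a constant at most $L$ to an $n$-bit number takes $O(n\log L)$ gates and depth independent of $n$ and $L$. Comparison with $T$ or $T+1$ also takes constant depth, and one machine step has a polynomial-size circuit.

Since complements are available, only AND and OR gates are needed. Each takes two NOR layers: OR is the negation of NOR, and AND is the NOR of negations. We can therefore choose $L$ large enough and pad with copying gates. We then choose $n$, polynomial in the input length, so that $T\ge4L$ and the machine halts within $\lfloor T/L\rfloor-1$ steps. Its answer can thus be read from $I_t$ whenever property 2 needs it.

Identify layer $L$ with layer $0$. Give odd layers type $1$ and even layers type $2$. Let $\bar m$ be the larger of the number of gates and the largest ordinary cell size. Set

$$\lambda=\frac{\sigma}{200\bar m},\qquad\gamma=2\lambda(1-\lambda),$$

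and give the extra cell size $\sigma/(4\lambda)$. The gates share equally a total weight $\tau\le\gamma/4$.

All row sums of $q$ are at most $\sigma$ and all features lie in $[-1,1]$. So every coordinate of $Q^d$ and $V^d$ lies in $[-2,2]$. For a machine that halts immediately, $L$ is constant and there are $O(n)$ nodes.

**Lemma 2.** *Run $\theta$-steps on this network, where $\theta$ depends on the current policy $d$. Consider the following conditions, each for both values of $i$.*

- *(H1) If $|x^d_j-x^d_i-\gamma|\le4\tau$, then $\theta$ is a positive multiple of $e_i-\beta e_j$ with $|\beta|\le\lambda/4$.*
- *(H2) If $x^d_j-x^d_i\ge\gamma$, then $\theta$ is a positive multiple of $e_i-\beta e_j$ with $-\lambda/4\le\beta\le2$.*

*There is an initial policy, computable in polynomial time, from which (H1) forces at least $T-L$ policy changes. If (H2) also holds, then eventually the gates that are on are exactly those of type $1$ if the machine accepts, and exactly those of type $2$ if it rejects.*

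*Proof.* Let $t^*\in\{T,T+1\}$ be the first time at which $\mathcal C_t$ is empty. For $L\le t\le t^*+1$, define a policy $d_t$ as follows. Each layer $\ell<L$ with $\ell\equiv t\pmod2$ holds its circuit values on input $I_{t-\ell}$. The other layers are off. The cells that are on are those of $\mathcal C_{t-1}\cup\mathcal C_{t-2}$. We start from $d_L$.

Let $t\le t^*$ and $i=i(t)$. In $d_t$, all gates of type $i$ are off. A cell of $\mathcal C_{t-1}$ has type $j$ and both control gates off, so $(V_i,V_j)=(-\lambda m,-\lambda)$. A cell of $\mathcal C_{t-2}$ has type $i$ and its control gate of type $j$ on, so $(V_i,V_j)=(\lambda,-\lambda m-2\lambda^2)$. The cells therefore contribute

$$\big[\lambda(3+4(t-1))-\lambda\big]-\big[\lambda(3+4(t-2))+2\lambda^2+\lambda\big]=\gamma$$

to $x_j-x_i$. The gates contribute at most $4\tau$ in absolute value, so (H1) applies.

Since $|Q_i(s,1)|\ge\lambda$ and $|\beta Q_j(s,1)|\le\lambda/2$, the step obeys (R). It thus produces $d_{t+1}$, which differs from $d_t$. This proves the first claim.

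For the second claim, put $i=i(t^*)$. Call a policy *trapped* if all gates of type $j$ are off and $x_j-x_i\ge\gamma$. In $d_{t^*+1}$, those gates are off and only the cells of $\mathcal C_{t^*-1}$ are on. Each of these has $V_i\le-\lambda m$ and $V_j\ge-\lambda$. Together they contribute at least $2\gamma$ to $x_j-x_i$, so $d_{t^*+1}$ is trapped.

At a trapped policy, use (H2) to take $\theta=e_i-\beta e_j$. Every gate has $\langle\theta,V\rangle\in[-3,0]$. The value $\langle\theta,Q(s,1)\rangle$ is therefore:

- $-\lambda-\beta<0$ at a gate of type $i$;
- at least $1+\beta\lambda-3\sigma>0$ at a gate of type $j$;
- at most $\lambda(\beta-m)<0$ at a cell of type $j$.

In the next policy, exactly the gates of type $i$ are on, and all cells of type $j$ are on. With these gate values, action $1$ at a cell has

$$(Q_i,Q_j)=\begin{cases}(-\lambda-2\lambda^2m,\ \lambda m)&\text{for type }i,\\(-\lambda m-2\lambda^2,\ \lambda)&\text{for type }j.\end{cases}\tag{2}$$

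Every cell that is on contributes positively to $x_j-x_i$. The ordinary cells of type $j$ contribute at least $16\lambda\ge2\gamma$. The new policy is again trapped, so the gates never change afterwards. Finally, $i(t^*)=1$ exactly when the machine accepts. ∎

The next lemma shows that every departure from expected utility produces (H1) in suitable coordinates. Its proof is in the Appendix.

**Lemma 3.** *Suppose $\rho$ is unbounded above on finitely supported costs and is not an expected-utility criterion. Then there are a finite cost set and charts $\Gamma_k$ on $\mathbb R^2$ with the following properties. Their base points converge to an interior point of $\Delta$ and their linear parts converge to zero. For all $R,\epsilon>0$ and all large $k$, every supergradient of $F\circ\Gamma_k$ at a point with $\|x\|\le R$ and $x_j-x_i=1$ is a positive multiple of $e_i-\beta e_j$ with $|\beta|<\epsilon$.*

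We can now prove the dichotomy.

**Theorem 1.** *Let $\rho$ be any criterion that is unbounded above on finitely supported costs.*

*(a) If $\rho$ is an expected-utility criterion, Algorithm 1 reaches a global optimum of every fast-mixing MDP in $O(SA)$ iterations.*

*(b) Otherwise, there are a constant $\kappa>0$ and a finite cost set with the following property. For arbitrarily large $S$, some fast-mixing MDP with $S$ states, two actions and these costs has an initial policy from which Algorithm 1 makes at least $2^{\kappa S}$ iterations. This holds however the minimizers $y$ are chosen.*

*Proof.* (a) Since costs depend only on the state, every $\mu^d$ is interior. At an interior point, each supergradient of $\psi(\langle\mu,u\rangle)$ is a positive multiple of $u$ plus a constant. So Algorithm 1 is classical policy iteration for the cost $u$, and its output minimizes $\rho$.

Write $p(\cdot|s,a)=\frac12p_0(\cdot)+\frac12p'(\cdot|s,a)$, with $p_0$ a distribution and $p'$ a transition kernel. Up to a constant, the potentials are the discounted values of $p'$ with discount factor $1/2$. For a fixed discount factor, policy iteration takes $O(SA)$ iterations (Scherrer, 2016).

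(b) Take the charts of Lemma 3, and fix $\sigma$ so that $24\sigma$ is below every coordinate of their limiting base point. Build the network for a machine that halts immediately. All $x^d$ lie in $[-20,20]^2$.

For large $k$, the chart $x\mapsto\Gamma_k(x/\gamma)$ is admissible. Its supergradients also have $|\beta|<\lambda/4$ on the lines $x_j-x_i=\gamma$ within $[-21,21]^2$. Superdifferentials are compact and upper semicontinuous, so this persists near those segments. Hence (H1) holds for small $\tau$. Lemmas 1 and 2 give $2^{n-1}-L$ iterations with $S=O(n)$. ∎

**Remark 1.** There are only $2^S$ policies, so part (b) is tight up to the constant in the exponent.

For computational hardness, the charts must be constructed efficiently.

**Lemma 4.** *Let $\rho$ be $r$-curved. Given rational $R\ge1$ and $\epsilon>0$, one can compute in polynomial time a number $\delta>0$ and a rational chart $\Gamma(u,w)$ on $\mathbb R^r\times\mathbb R$ with the following properties. Its base point is fixed and interior, its vectors have norm at most $\epsilon$, and*

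$$\|\delta^{-2}\nabla(F\circ\Gamma)(u,w)-(-2u,1)\|\le\epsilon\qquad\text{for }\|(u,w)\|\le R .$$

*Proof.* The conditions of Definition 2 are open, so we may take the point $\mu^0$ rational. Choose zero-sum vectors $\hat z_0,\dots,\hat z_r$ such that, at $\mu^0$ and for $l,l'\ge1$,

$$DF\,\hat z_0=1,\qquad DF\,\hat z_l=0,\qquad D^2F(\hat z_l,\hat z_{l'})=-2\cdot\mathbf 1\{l=l'\}.$$

They can be obtained from fixed rational vectors by projection and Gram–Schmidt orthogonalization. Finite differences compute $DF(\mu^0)$ and $D^2F(\mu^0)$, and hence these vectors, to any precision in polynomial time.

Let $z_0$ and $z_l$ be rational zero-sum vectors within $\delta^3$ of $\delta^2\hat z_0$ and $\delta\hat z_l$. Put $\Gamma(u,w)=\mu^0+wz_0+\sum_lu_lz_l$. Taylor's theorem for $DF$ bounds the displayed error by $O(\delta R^2)$. It suffices to take $\delta$ a small constant multiple of $\min\{\epsilon,1\}/R^2$. ∎

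**Theorem 2.** *(a) Fix a rational $\alpha\in(0,1)$. For CVaR at level $\alpha$, it is PSPACE-complete to decide whether Algorithm 1 returns a globally optimal policy from a given initial policy. Hardness holds for fast-mixing MDPs with two actions and costs in $\{0,1,2\}$. On these instances, the returned policy is either optimal or suboptimal by at least a positive constant depending only on $\alpha$.*

*(b) For every $1$-curved criterion, it is PSPACE-hard to decide whether the returned policy uses a given action at a given state, again on fast-mixing MDPs with two actions.*

*Proof.* (a) Each iteration takes polynomial time and only the current policy must be stored. So the problem is in PSPACE.

For hardness, let $\mu^0=(\alpha,\frac{1-\alpha}2,\frac{1-\alpha}2)$ and $\sigma=\min_k\mu_k^0/24$. The vectors

$$\varphi^1=\varphi(0)=\tfrac1{1-\alpha}(0,1,2),\qquad\varphi^2=\varphi(1)=\big(1,1,1+\tfrac1{1-\alpha}\big)$$

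both have mean $3/2$ under $\mu^0$. Together with $(1,1,1)$, they are linearly independent. Choose zero-sum vectors $z_1,z_2$ with $\langle\varphi^i,z_l\rangle=\delta\,\mathbf 1\{i=l\}$. For a small rational $\delta$ depending only on $\alpha$, this chart is admissible.

The construction of Lemma 1 gives $\|\mu^d-\mu^0\|_\infty\le\sigma$. Thus cost $2$ has probability below $1-\alpha$, the VaR is $0$ or $1$, and

$$\rho^d=\tfrac32+\delta\min\{x^d_1,x^d_2\}.$$

Whenever $x_i^d<x_j^d$, we have $\theta=\delta e_i$. So (H1) and (H2) hold with $\tau=\gamma/8$.

Let $d^{[i]}$ be the policy in which all cells and exactly the gates of type $i$ are on. By Lemma 2 and (2), the algorithm returns $d^{[1]}$ if the machine accepts and $d^{[2]}$ otherwise. The $e_i$-step fixes $d^{[i]}$, so $d^{[i]}$ minimizes $x_i^d$ over all policies.

In $d^{[1]}$ every node has $V_1\le0$, and by (2) the extra cell gives $x_1\le-\sigma/4$. In $d^{[2]}$, (2) gives $x_2\ge-19\lambda\bar m\ge-\sigma/8$. Hence $d^{[1]}$ is globally optimal, and $d^{[2]}$ is worse by at least $\delta\sigma/8$.

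(b) Apply Lemma 4 with $r=1$ and $R=40/\gamma$. Take $\epsilon\le\lambda/100$ small enough for admissibility, and substitute

$$u=\frac{x_2-x_1}{2\gamma},\qquad w=\frac{x_1+x_2}{2\gamma}.$$

Up to a positive factor and an error of at most $\epsilon$, we get $\theta=(\frac12+u,\frac12-u)$. With $\tau=\gamma\lambda/100$, both (H1) and (H2) hold. All data have polynomial length, and by Lemma 2 the final action at any gate reveals the machine's answer. ∎

Fast mixing therefore does not control Algorithm 1. For CVaR, the quantity $\pi_{\min}=\min_{d,s}\pi^d(s)$ does. The next proof adapts the action elimination argument of Ye (2011).

**Theorem 3.** *For CVaR on any ergodic MDP with $K$ cost values, Algorithm 1 makes at most $KSA\,(1+\pi_{\min}^{-1}\ln\pi_{\min}^{-1})$ iterations.*

*Proof.* Fix one of the $K$ possible values $y$ of the VaR, and put $E(d)=\tilde\rho^d(y)-\min_{d'}\tilde\rho^{d'}(y)$. Suppose an iteration uses $y$ and moves from $d$ to $d^+$. Let $b$ be the largest improvement of the expression in (1) over all states. The performance difference formula gives $E(d)\le b$ and $E(d)-E(d^+)\ge\pi_{\min}b$.

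If a later policy $d'$ also has VaR $y$, then $\tilde\rho^{d'}(y)=\rho^{d'}\le\rho^{d^+}\le\tilde\rho^{d^+}(y)$. So $E$ shrinks by at least the factor $1-\pi_{\min}$ between successive uses of $y$.

Let $\bar c(s,a)\ge0$ be the reduced costs at an optimal policy for $y$. Then $E(d)=\sum_s\pi^d(s)\bar c(s,d(s))$. If $E(d)>0$, the policy $d$ uses a pair with $\bar c(s,a)\ge E(d)$. Every policy using that pair has $E\ge\pi_{\min}E(d)$.

After $1+\lfloor\pi_{\min}^{-1}\ln\pi_{\min}^{-1}\rfloor$ further uses of $y$, this pair therefore never appears again in a policy with VaR $y$. At most $S(A-1)$ pairs can be eliminated, and $E=0$ stops the algorithm. Summing over $y$ gives the bound. ∎

**Remark 2.** Use a machine that halts immediately in Theorem 2(a). All transition probabilities are then at least $2^{-O(S)}$, so the algorithm makes $\pi_{\min}^{-\Omega(1)}$ iterations. A polynomial dependence on $1/\pi_{\min}$ is thus unavoidable.

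## 4 Extensions

We now allow any method of solving (1).

### 4.1 One Pseudo Parameter

Suppose $\mathbb Y=\mathbb R$ and $f$ is convex in $y$. Suppose also that each $\tilde\rho^d$ has a smallest minimizer $y^d$, which lies in a known interval $[a_0,b_0]$. For CVaR, $y^d$ is the VaR.

To *query* $y$ means to solve the standard MDP with cost $f(y,\cdot)$ and obtain an optimal policy $d_y$. If $y^{d_y}=y$, then $d_y$ solves (1). Xia and Ma (2023) describe the mean-variance case by the same fixed-point condition. The map $y\mapsto y^{d_y}$ is generally discontinuous, but bisection still finds an exact fixed point.

> **Algorithm 2.** Return $d_y$ as soon as a query gives $y^{d_y}=y$.
> 1. Query $a=a_0$ and $b=b_0$.
> 2. While $b-a>\eta$, query $y=(a+b)/2$. Set $a=y$ if $y^{d_y}>y$, and set $b=y$ otherwise.
> 3. Query one of $y^{d_a},y^{d_b}$ that lies in $(a,b)$.

**Theorem 4.** *Suppose distinct values of $y^d$ differ by at least $\eta$. Then Algorithm 2 solves (1) exactly with at most $4+\log_2\max\{1,(b_0-a_0)/\eta\}$ queries.*

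*Proof.* Until the algorithm returns, it maintains $y^{d_a}>a$ and $y^{d_b}<b$. One of these two values lies in $(a,b)$. Otherwise $y^{d_a}\ge b$ and $y^{d_b}\le a$. By convexity, $\tilde\rho^{d_a}$ would then be strictly decreasing on $[a,b]$ and $\tilde\rho^{d_b}$ nondecreasing there. Optimality at the endpoints would give the contradiction

$$\tilde\rho^{d_a}(a)\le\tilde\rho^{d_b}(a)\le\tilde\rho^{d_b}(b)\le\tilde\rho^{d_a}(b)<\tilde\rho^{d_a}(a).$$

After step 2, the interval $(a,b)$ therefore contains exactly one value of the form $y^d$. If the query at that value did not succeed, we could make it an endpoint while preserving the two inequalities. The new open interval would contain no such value, which is impossible. ∎

**Remark 3.** For CVaR with $K$ cost values, the same proof applies to binary search over the sorted costs. So $O(\log K)$ standard MDPs suffice.

### 4.2 Two Pseudo Parameters

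We reduce from a local search problem on a grid. Write $[N]=\{0,\dots,N-1\}$, where $N=2^n\ge32$. Given a Boolean circuit computing a nonnegative integer function $G$ on $[N]^2$, a *local minimum* is a point at which $G$ is no larger than at any horizontal or vertical neighbor.

A *concave circuit* is an acyclic circuit whose inputs are rational affine functions $w-2\langle u,v\rangle$ of $v\in\mathbb R^2$. Each other gate takes either the minimum of two predecessors or a combination of them with rational coefficients in $[0,1]$. A *selection* $d$ chooses one predecessor at each minimum gate. It turns the output into an affine function $w^d-2\langle u^d,v\rangle$, and the true output is the minimum of these functions. The next lemma is proved in the Appendix.

**Lemma 5.** *Given $G$, one can construct in polynomial time a concave circuit and a rational $\eta>0$ with the following property. If a selection $d$ satisfies*

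$$w^{d'}-w^d-2\langle u^d,u^{d'}-u^d\rangle\ge-\eta\quad\text{for all }d', \tag{3}$$

*then $u^d$ is within distance $1/10$ of a local minimum of $G$.*

**Theorem 5.** *For every $2$-curved criterion, solving (1) is PLS-hard on fast-mixing MDPs with two actions and a fixed cost set. It is PLS-complete if $\varphi(y)$, for a minimizer $y$, is rational and computable in polynomial time from rational costs and probabilities.*

*Proof.* The following form of the problem ITER is PLS-complete (Morioka, 2001; see also Fearnley et al., 2023). A circuit computes $B:[N]\to[N]$ with $B(k)\ge k$ and $B(0)>0$. Call $k$ *active* if $B(k)>k$. The task is to find an active $k$ for which $B(k)$ is inactive.

Define

$$\mathcal T=\{(k,l):k\text{ active},\ l\le k\}\cup\{(k,l):l\text{ active},\ l\le k\le B(l)\}.$$

Set $G=2N-k-l$ on $\mathcal T$ and $G=2N+k+l$ elsewhere. A point outside $\mathcal T$ is not the origin, and decreasing a coordinate lowers $G$. From a point of $\mathcal T$, some coordinate can be increased within $\mathcal T$ unless $l$ is active and $k=B(l)$ is inactive. So every local minimum solves ITER.

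Apply Lemma 5 to $G$, and turn the concave circuit into a network whose nodes are its gates. Let $t_s$ be the length of the longest path from $s$ to an input, and let $o$ be the output. If $s$ uses a predecessor $s'$ with coefficient $\chi$, put $q=\chi(\sigma/2)^{t_s-t_{s'}}$. At a minimum gate, the action selects one predecessor with coefficient $1$. An input with coefficients $(u,w)$ receives the feature $(\sigma/2)^{-t_o}(u,w)$, and all other features are zero.

The scaling factors cancel along each path, so $V^d(o)=(u^d,w^d)$. Choose $R\ge1$ of polynomial length with $\|V^d(o)\|\le R-1$ for all $d$, and let $\epsilon\le\min\{\eta,1\}/(100R)$. Give $o$ weight $1$. Give the other nodes weights so small that $\|x^d-(u^d,w^d)\|\le\epsilon$. Now apply Lemma 4 with $r=2$, decreasing $\epsilon$ as needed for admissibility, and then Lemma 1. All numbers have polynomial length.

If $d$ solves (1), then $\langle\nabla(F\circ\Gamma)(x^d),x^{d'}-x^d\rangle\ge0$ for every $d'$. After division by $\delta^2$, this expression differs from the left side of (3) by at most $20\epsilon R\le\eta$. So (3) holds, and rounding $u^d$ solves ITER.

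Under the last assumption of the theorem, an iteration of Algorithm 1 takes polynomial time. It either certifies (1) or lowers a rational objective of polynomial length. This gives membership in PLS. ∎

## 5 Examples

To check curvature, suppose $f$ is convex in $y\in\mathbb R^r$ and smooth near a minimizer for $\mu$. Suppose the Hessian $H$ of $\langle\mu,\varphi(y)\rangle$ is positive definite there. The implicit function theorem gives

$$DF\,z=\langle z,\varphi\rangle,\qquad D^2F(z,z)=-b^{\mathsf T}H^{-1}b,\qquad b_l=\langle z,\partial_l\varphi\rangle .$$

The geometric condition in Definition 2 thus holds if $\mathbf 1,\varphi,\partial_1\varphi,\dots,\partial_r\varphi$ are linearly independent.

**Variance and mean-variance.** On three distinct costs, the three vectors span the quadratic polynomials. These criteria are therefore $1$-curved. The minimizer is the mean, which is rational of polynomial length, so Algorithm 2 runs in polynomial time.

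**CVaR of a continuous cost.** Let the incurred cost be $c(s,a)+\xi$, where $\xi$ is independent and uniform on $[0,1]$. The pseudo cost is $y+\mathbb E[c+\xi-y]^+/(1-\alpha)$. For rational $\alpha$, the quantiles are rational of polynomial length, so Algorithm 2 is again polynomial.

Now add the CVaRs at two rational levels $\alpha_1<\alpha_2$. On the costs $0,1,2,3$, choose an interior distribution whose quantiles satisfy $y_1\in(0,1)$ and $y_2\in(1,2)$. The span of $\mathbf 1,\partial_1\varphi,\partial_2\varphi$ is the span of

$$(1,1,1,1),\qquad(y_1,0,0,0),\qquad(1,y_2-1,0,0).$$

These vectors are independent and have equal last two coordinates, whereas $\varphi$ does not. The sum is therefore $2$-curved. The same argument shows that a single level is $1$-curved.

**Spectral risk measures.** Let $\rho=\int\mathrm{CVaR}_\alpha\,m(d\alpha)$ for a probability measure $m$ with $\int(1-\alpha)^{-1}m(d\alpha)<\infty$. This is a criterion with one threshold for each $\alpha$. On the costs $0,1,2,3$,

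$$F=\sum_{k=0}^2\psi(\mathbb P(C>k)),\qquad\psi(t)=\int\min\Big\{1,\frac t{1-\alpha}\Big\}\,m(d\alpha).$$

Suppose that on some open interval $\psi$ is $C^3$, polynomial-time computable and has $\psi''<0$. Placing the three tail probabilities in that interval gives $DF\ne0$ and a negative definite Hessian. Hence $\rho$ is $2$-curved. An example with rational pseudo costs is $\psi(t)=2t-t^2$, which gives $\mathbb E\max\{C,C'\}$ for an independent copy $C'$.

The table summarizes the worst cases on fast-mixing MDPs.

| Criterion | Iterations of Algorithm 1 | Computing its output | Solving (1) |
|---|---|---|---|
| Mean | $O(SA)$ | polynomial | polynomial |
| CVaR, discrete costs | $2^{\Omega(S)}$ | PSPACE-hard | polynomial |
| Variance, mean-variance | $2^{\Omega(S)}$ | PSPACE-hard | polynomial |
| CVaR, uniform noise | $2^{\Omega(S)}$ | PSPACE-hard | polynomial |
| Two CVaRs, uniform noise | $2^{\Omega(S)}$ | PSPACE-hard | PLS-complete |
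| $\mathbb E\max\{C,C'\}$ | $2^{\Omega(S)}$ | PSPACE-hard | PLS-complete |

## 6 Discussion and Conclusion

Among pseudo-cost criteria that are unbounded above, only expected-utility criteria retain the polynomial bound for policy iteration under fast mixing. For every other criterion, the changing pseudo parameter can sustain exponentially many improvements. With one convex parameter, this difficulty belongs to the algorithm, and bisection removes it. With curvature in two directions, it belongs to the Bellman local optimality equation itself, unless all problems in PLS can be solved in polynomial time.

These are worst-case results. The instances use exponentially small probabilities, as Theorem 3 shows they must for CVaR, and Theorem 5 does not exclude approximation in time polynomial in the inverse accuracy. Two questions remain open. One is the behavior of Algorithm 1 from a random initial policy. The other is the complexity of (1) for criteria covered by neither Theorem 4 nor Theorem 5, including pseudo costs that are not convex in their one parameter.

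## Appendix

**Proof of Lemma 3.**

We use the following fact (Rockafellar, 1970, Theorem 24.5). If finite concave functions converge pointwise on an open convex set and $x_k\to x$ in that set, their superdifferentials at $x_k$ eventually lie in any neighborhood of the limit's superdifferential at $x$.

It therefore suffices to find charts shrinking to an interior point, and positive affine rescalings of $F\circ\Gamma_k$, that converge on an open strip containing both lines $x_j-x_i=1$. The limit must be differentiable on the line $x_j-x_i=1$, with gradient a positive multiple of $e_i$.

*Step 1: a level set that is not flat.* Take a cost set on which Definition 1 fails. Since $\rho$ is unbounded above, we can enlarge it so that the maximum of $F$ strictly increases. Let $U$ consist of the interior points of the new simplex within a small distance of the old one. Then $U$ is open and convex and contains no maximizer of $F$.

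Suppose all gradients of $F$ on $U$ were positive multiples of one vector. Then $F$ would be a strictly increasing function of one linear form on $U$, and by continuity also on the old simplex. This is excluded. Since $U$ is connected, there is a point of $U$ near which the gradient direction is not constant.

Zero is not a supergradient at this point. We can thus choose affine coordinates $(u,w)$ in which all nearby supergradients have $w$-component bounded below by a positive constant. Locally, $F(u,w)\ge v$ is then equivalent to $w\ge W(u,v)$, for a bounded convex function $W$ on a box. Comparing supporting planes shows that

$$(\theta,\beta)\in\partial W(u,v)\iff(-\theta,1)/\beta\in\partial F(u,W(u,v)). \tag{4}$$

Suppose $W(\cdot,v)$ were affine for every $v$. Each mollification of $W$ would have a positive semidefinite Hessian with zero $uu$-block, and hence zero mixed derivatives. The slope of $W$ in $u$ would be constant, and so would the gradient direction of $F$. This is again excluded.

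So there is a line on which $W(\cdot,v)$ is not affine, for all $v$ in an open interval. Restrict $u$ to this line and $F$ to the corresponding plane. Relation (4) also holds for these restrictions.

*Step 2: a generic level.* For each $\theta$, the function $v\mapsto\inf_u\{W(u,v)-\theta u\}$ is convex, so it is differentiable outside a countable set. By Fubini's theorem, we can fix $v_0$ in the interval above at which it is differentiable for almost every $\theta$. Call those $\theta$ *good*.

If $(\theta,\beta)\in\partial W(u,v_0)$, then $\beta$ is a subgradient of this function at $v_0$. Thus, for good $\theta$, the set $\partial W(u,v_0)$ has at most one point with first coordinate $\theta$.

*Step 3: the case of a kink.* Suppose $W(\cdot,v_0)$ has a kink at $u_0$. By Step 2, the convex set $\partial W(u_0,v_0)$ has zero area. It is therefore a segment whose endpoints have different first coordinates. By (4), the superdifferential of $F$ at the corresponding point $\mu^0$ is a segment with linearly independent endpoints. If $z_1,z_2$ is the dual basis, then

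$$k\big[F(\mu^0+(x_1z_1+x_2z_2)/k)-v_0\big]\longrightarrow\min\{x_1,x_2\},$$

as required.

*Step 4: the differentiable case.* Otherwise, $W_u(\cdot,v_0)$ is continuous, nondecreasing and not constant. Its generalized inverse is differentiable almost everywhere. Choose a good $\theta$ in the interior of its range at which this inverse has a finite derivative, and let $u_0$ be the corresponding point. Then $|W_u(u,v_0)-\theta|\ge c|u-u_0|$ near $u_0$, for some $c>0$.

By Step 2 and (4), $F$ is differentiable at $\mu^0=(u_0,w_0)$, where $w_0=W(u_0,v_0)$. Put

$$r(s)=W(u_0+s,v_0)-w_0-\theta s,\qquad\omega(\ell)=r(\ell)+r(-\ell).$$

For small $\ell$ we have $\omega(\ell)\ge c\ell^2$. Hence $\omega(\ell/2)\ge\omega(\ell)/8$ along some sequence $\ell\to0$.

The convex functions $r(\ell s)/\omega(\ell)$ map $[-1,1]$ into $[0,1]$. A subsequence converges on $(-1,1)$ to a convex function $h$ with $h(0)=0$ and $h(\frac12)+h(-\frac12)\ge\frac18$. In particular, $h$ is not affine.

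Supergradients of $F$ tend to $\nabla F(\mu^0)$ near $\mu^0$. The mean value theorem in the $w$-direction therefore gives

$$\frac{F(u_0+\ell s,\ w_0+\theta\ell s+\omega(\ell)t)-v_0}{F_w(\mu^0)\,\omega(\ell)}\longrightarrow t-h(s).$$

Choose differentiability points $s_1<s_2$ with $h'(s_1)<h'(s_2)$, and introduce coordinates $x_i=a(t-h'(s_i)s)+b_i$. We can choose $a>0$, $b_1$ and $b_2$ so that $x_2-x_1$ equals $1$ at $s=s_1$ and $-1$ at $s=s_2$. On the line $s=s_i$, the limit has gradient $e_i/a$, as required. ∎

**Proof of Lemma 5.**

Call a function $X(v)$ *represented* if a concave circuit computes $X(v)-\|v\|^2$, and use the same term for functions of one variable. Represented functions are closed under minima, convex combinations and addition of constants. A sum $X(v_1)+X'(v_2)$ of represented functions of one variable is also represented. Write $D_E$ for the squared Euclidean distance to a set $E$.

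*Step 1: distance functions.* Consider finitely many intervals of common length $\ell$ with disjoint interiors. Let $E$ be their endpoints and $M$ their midpoints. Let $E',M'$ be the same sets after every interval is halved. Then

$$D_{E'}=\min\{D_E,D_M\},\qquad D_{M'}=\tfrac12(D_E+D_M)-\ell^2/16. \tag{5}$$

The first identity is clear. For the second, let $b$ be the distance from a point to its nearest midpoint. Any other midpoint is at a distance $b'\ge b$ with $b+b'\ge\ell$. Thus $|b'-a|\ge|b-a|$ for $0\le a\le\ell/2$. It follows that $D_M=b^2$, $D_E=(b-\ell/2)^2$ and $D_{M'}=(b-\ell/4)^2$, which gives the identity.

Starting from one interval, (5) represents the squared distance to any rational arithmetic progression of $2^j$ points with $O(j+1)$ gates. Now let $I$ be a union of $2^j$ equally spaced disjoint intervals of length $\ell$. Its endpoints and midpoints form three such progressions. After $b$ further halvings, we obtain a represented function between $D_I$ and $D_I+\ell^24^{-b}$. So $D_I$ can be approximated uniformly from above, with size polynomial in the number of bits of accuracy.

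In Step 2 we use the exact functions $D_I$. We account for the approximation in Step 3.

*Step 2: encoding $G$.* Let $J=[-2,N+1]$ and $O=D_{J\times J}$. For $a\in\{0,\dots,15\}^2$, let $\Lambda_a=\{k\in[N]^2:k\equiv a\pmod{16}\}$. Say that $X$ *carries* a Boolean function $\beta$ on $\Lambda_a$ at scale $\vartheta$ if $X\ge O$ everywhere and, for each $k\in\Lambda_a$:

- $X=\vartheta\beta(k)$ on $k+[-2,2]^2$;
- $X$ is nondecreasing along rays from $k$ inside $k+[-4,4]^2$.

The functions $O$ and $O+1$ carry the constants at scale $1$. This covers the four lowest bits of each coordinate of $k$.

For a higher bit of $k_i$, the values of $k_i$ at which that bit has a prescribed value form equally spaced runs of equal length. The number of runs is a power of two. Let $I\subseteq J$ be the union of their convex hulls, each enlarged by $2$ at both ends. Then

$$\min\{D_I(v_i)+D_J(v_{3-i}),\ O(v)+1\}$$

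carries, at scale $1$, the indicator that the bit differs from the prescribed value. Indeed, consider $k+[-4,4]^2$. If the bit agrees, the first term is the squared distance to a rectangle containing $k+[-2,2]^2$. If it differs, the first term is at least $100$ and the second is at most $9$.

Suppose $X,X'$ carry $\beta,\beta'$ at scale $\vartheta$. Then

$$\tfrac12(\min\{X,X'\}+O),\qquad\min\{\tfrac12(X+X'),\ O+\vartheta/2\},\qquad\tfrac12(X+O)$$

carry $\beta\wedge\beta'$, $\beta\vee\beta'$ and $\beta$ at scale $\vartheta/2$. Push all negations in the circuit for $G$ to its inputs. We obtain functions $X_{a,l}$ that carry the binary digits of $G$ at a common scale $\vartheta$.

Let $W\ge2$ be an integer with $G\le W-1$, and define

$$U_a=\kappa\Big[\sum_l2^l\vartheta^{-1}X_{a,l}+W\,D_{\Lambda_a+[-2,2]^2}+\tfrac12D_{\Lambda_a}\Big],\qquad U=\min_aU_a.$$

Here $\kappa\le2/5$ makes the coefficients sum to one. The last two distance functions split into sums over the coordinates, so Step 1 applies to them. For $k\in\Lambda_a$, the function $U_a$ has the following properties.

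1. $U_a\ge O$ everywhere.
2. $U_a(v)=\kappa(G(k)+\frac12\|v-k\|^2)$ on $k+[-2,2]^2$.
3. $U_a(v)-\frac\kappa2\|v-k\|^2$ is nondecreasing along rays from $k$ inside $k+[-4,4]^2$.
4. $U_a(v)\ge\kappa(W+\frac92)$ if $v$ is at $\ell_\infty$-distance at least $3$ from $\Lambda_a$.

*Step 3: decoding.* Put $\eta=\kappa^2/800$, and approximate every one-variable distance function from above within $\eta/2$. Each sum over the two coordinates then has error at most $\eta$. The remaining operations do not increase the error. We obtain a circuit of polynomial size representing a function $\hat U$ with $U\le\hat U\le U+\eta$.

Let $d$ satisfy (3). Put $u=u^d$ and $e=w^d-\|u\|^2$. Minimizing (3) over $d'$ gives $e\le\hat U(u)+\eta\le U(u)+2\eta$. In the final minimum, $d$ selects one class $a$. Hence, for all $v$,

$$U_a(v)\le\|v-u\|^2+e\le\|v-u\|^2+U(u)+2\eta. \tag{6}$$

First, $u\in J\times J$. Otherwise, moving $v$ from $u$ to infinity directly away from this square would contradict property 1 and (6). So $u$ lies within $\ell_\infty$-distance $2$ of a grid point, and property 2 gives $U(u)\le\kappa(W+3)$. By property 4 and (6) at $v=u$, there is $k\in\Lambda_a$ with $\|u-k\|_\infty<3$.

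Next, take $v=u+\frac\kappa2(u-k)$, which lies in $k+[-4,4]^2$. Property 3 and (6) give

$$U_a(u)+\tfrac{\kappa^2}2\|u-k\|^2\le U_a(v)\le\tfrac{\kappa^2}4\|u-k\|^2+U_a(u)+2\eta .$$

Therefore $\|u-k\|^2\le8\eta/\kappa^2=1/100$.

Finally, any neighbor $k'$ of $k$ has $\|u-k'\|\le1.1$. Applying property 2 to both points, and (6) at $v=u$, gives

$$\kappa G(k)\le U_a(u)\le U(u)+2\eta\le\kappa(G(k')+0.605)+2\eta<\kappa(G(k')+1).$$

Since $G$ is integer valued, $G(k)\le G(k')$. Thus $k$ is a local minimum. ∎
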